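# Tight Lower Bounds on Dynamic Programming for Exact Model 1 Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under IBM Model 1, an $m$-word French sentence can be decoded by trying every string of up to $2m$ words from a $v$-word English vocabulary. The known NP-completeness proof leaves open whether dynamic programming can remove $v$ from the base of this exponential, as it does in tagging. We show that it cannot. For $m\ge2$ and $v>2m$, a branch-free program that computes the exact best score, and uses the results of its maximizations monotonically, needs at least $\frac12\binom{v}{2m}$ maximizations. This holds even if all its other computation, which may be any real-analytic function, is free. The bound is unconditional, and it is tight within a factor $O(m^2)$ when $v\ge4m^2$. For restricted alignments we determine the exponent of $v$ exactly, for monotone programs over arbitrary positive weights: it is one more than the treewidth of a graph on the English positions.

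## 1. Introduction

Source-channel methods owe much of their practicality to the distributive law. It turns a search over $v^m$ tag sequences into $O(mv^2)$ work. It also turns the sum over all word alignments in Model 1 (Brown et al., 1993) into a short product of sums.

Knight (1999) gives a naive $O(m^2v^{2m})$ decoder for Model 1, raises the hope of reorganizing it by similar means, and then proves the problem NP-complete. But NP-completeness does not distinguish $v^{2m}$ from $3^mv^2$. Sentences are short and vocabularies are large, so the distinction matters. In fact, all the instances produced by Knight's two reductions can be solved in $O(m3^mv^2)$ operations.

This paper asks whether the same is true of exact decoding in general. For a broad class of dynamic programs, the answer is no. Such programs must spend a separate comparison, up to a factor of two, on every set of $2m$ English words. The cause is a third source of complexity, present even when word order and word coverage pose no difficulty.

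## 2. Model 1 and Two Easy Relatives

We assume:

- an English vocabulary of $v$ words, with a bigram source table $b$;
- a French sentence $f_1\cdots f_m$ of distinct words, from a vocabulary of more than $m$ words;
- a channel table $s(f|w)$ and a length table $\epsilon(m|l)$.

Write $e_0$ and $e_{l+1}$ for the boundary symbol. The **score** of an English string $e=e_1\cdots e_l$ is

$$F_e=\prod_{i=1}^{l+1}b(e_i|e_{i-1})\ \prod_{j=1}^m\ \sum_{i=1}^l s(f_j|e_i).$$

Knight's problem M1-OPTIMIZE maximizes $P(e)P(f|e)=\epsilon(m|l)\,l^{-m}F_e$ over strings of length $l\le2m$. His M1-DECIDE asks whether the maximum exceeds a threshold. Since $\epsilon$ can force any one length, we study the following task.

> **M1-SCORE.** Given $b$, $s$, and a length $l$, return the largest $F_e$ over all strings of length $l$.

This is a maximum over strings of a sum over alignments. If we use a single operation $\oplus$ in both places, the familiar coverage-set recursion applies (Held and Karp, 1962; Tillmann and Ney, 2003). Start with $Q_0(\text{boundary},\emptyset)=1$ and all other $Q_0$ zero. For sets $S$ of French positions, compute

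$$Q_i(w,S)=\bigoplus_u\ \bigoplus_{T\subseteq S}Q_{i-1}(u,S\setminus T)\cdot b(w|u)\cdot\prod_{j\in T}s(f_j|w).$$

The result for length $l$ is $\bigoplus_w Q_l(w,\{1,\dots,m\})\,b(\text{boundary}|w)$. All lengths up to $2m$ together take $O(m3^mv^2)$ operations.

With $\oplus=\max$, this is Viterbi decoding, which finds the best string together with a single alignment. It also tells us whether any string has a positive score. That settles the instances in both of Knight's reductions, where the threshold is zero.

With $\oplus=+$, the recursion gives $P(f)$ summed over source strings of up to $2m$ words. Differentiating it yields the expected counts for EM training on monolingual text, at the same cost up to a constant (Baur and Strassen, 1983).

So either operation is affordable by itself. We turn to programs that may mix them.

## 3. Dynamic Programs

Let $z$ be the vector of table entries, ranging over a connected open set $\Omega$. A **program** is a finite list of steps, each producing a positive number. The last step is the output. There are two kinds of step.

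- A **comparison** returns the maximum of two earlier results.
- A **smooth step** returns $\gamma(z;g_1,\dots,g_r)$, where $g_1,\dots,g_r$ are earlier results and $r\ge0$. Here $\gamma$ is any positive real-analytic function on $\Omega\times(0,\infty)^r$ that is strictly increasing in each $g_t$.

We allow a different program for each $v$, $m$, and $l$, and our lower bounds count only comparisons.

Every arrangement of $+$, $\times$, and $\max$ on positive numbers is a program. So is its log-probability version, which merely renames the values. The dependence of a smooth step on $z$ need not be monotone, so subtraction, division, inclusion-exclusion, and fast matrix multiplication on the tables come for free. A program may not branch, and it may not use the result of a comparison negatively.

Suppose a program returns $\max_\alpha F_\alpha(z)$ for finitely many analytic functions $F_\alpha$. Let $R_\alpha$ be the set of tables on which $F_\alpha$ attains the maximum.

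A **selection** picks one input of each comparison. Replacing each comparison by its selected input makes every step an analytic function of $z$. A step is **live** under the selection if it still feeds the output, directly or through other steps.

**Lemma 1.** *If $R_\alpha$ has nonempty interior, some selection makes the output identically $F_\alpha$. Fix such a selection, and write $g^\alpha$ for the analytic function it assigns to step $g$. Then $g\ge g^\alpha$ on $\Omega$. If $g$ is live, then $g=g^\alpha$ on $R_\alpha$.*

*Proof.* At each point, the true output equals the output under some selection. Thus finitely many closed sets cover the interior of $R_\alpha$, and on each of them one selection agrees with $F_\alpha$. One of these sets has nonempty interior. By analyticity, that selection agrees with $F_\alpha$ on all of $\Omega$.

The inequality $g\ge g^\alpha$ follows by induction over the steps. Suppose it is strict for a live step at some point of $R_\alpha$. It remains strict at any smooth step that uses $g$, and at any comparison that selects $g$. It is therefore strict at the output, which is impossible on $R_\alpha$. ∎

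We say that $g$ is *live for $\alpha$* if it is live under this fixed selection.

## 4. Exact Decoding

One saving is available. The channel sees only the **bag**, or multiset, of English words. So we can find the best order for each bag separately:

1. For each bag $M$ of at most $l$ words, and each $w\in M$, compute
$$T(M,w)=\max_{u\in M-w}T(M-w,u)\,b(w|u),$$
starting from $T(\{w\},w)=b(w|\text{boundary})$.
2. For each bag, obtain its $m$ channel sums from those of a bag with one word fewer.
3. For each bag of size $l$, multiply these sums by $\max_wT(M,w)\,b(\text{boundary}|w)$. Return the best result.

There are $\binom{v+l}{l}$ bags, so this takes $O\big((l^2+m)\binom{v+l}{l}\big)$ binary operations. We now show that there is almost nothing more to gain.

**Theorem 1.** *Let $m\ge2$ and $v>l$. Every program for M1-SCORE has at least $\frac12\binom vl$ comparisons. This remains true if the source is uniform and the program need only be correct on normalized channel tables in an arbitrarily small neighborhood of the uniform table.*

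The ratio $\binom{v+l}{l}/\binom vl$ is at most $\exp\big(l^2/(v-l+1)\big)$, which is bounded when $v\ge l^2$. Taking $l=2m$, we see that for $v\ge4m^2$ the bag algorithm is within a factor $O(m^2)$ of the best program for Knight's problem. For fixed $m\ge2$, the complexity is $\Theta(v^{2m})$.

For the proof, let the French vocabulary have $n$ words. Take $b$ uniform, and set

$$s(f_1|w)=x_w/n,\qquad s(f_2|w)=y_w/n.$$

One French word outside the sentence absorbs the difference in each row, and all other entries are $1/n$. Let $\Omega$ be a small ball around the point $\mathbf 1$ at which every $x_w$ and $y_w$ equals 1.

We identify a bag with its vector of counts and write $x(M)=\sum_wM_wx_w$. Up to a constant factor, the program returns the maximum of

$$F_M=x(M)\,y(M)$$

over bags $M$ of size $l$. By a **set** we mean a bag of $l$ distinct words.

### 4.1 Where Scores Tie

The first lemma says that any two sets can tie for first place, and that they can also tie while any third set wins.

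**Lemma 2.** *Let $E\ne E'$ be sets. Every neighborhood of $\mathbf 1$ contains*

*(a) a point at which $E$ and $E'$ are the only optimal bags, both attaining the maximum; and*

*(b) for each third set $E''$, a point at which $F_E=F_{E'}$ and $E''$ is the only optimal bag.*

*Proof.* Put $x=\mathbf 1+a$ and $y=\mathbf 1-a$, so that $F_M=l^2-a(M)^2$. Given two vectors $N_1$ and $N_2$, we can choose an arbitrarily small $a$ with $a(N_1)=a(N_2)=0$ and with $a(M)\ne0$ for every bag $M$ outside their span. This is because finitely many proper subspaces cannot cover a vector space.

(a) Take $N_1=E$ and $N_2=E'$. An optimal bag has the form $M=\alpha E+\beta E'$. Its count at a word of $E\setminus E'$ is $\alpha$, and its count at a word of $E'\setminus E$ is $\beta$. So $\alpha$ and $\beta$ are nonnegative integers. They sum to 1 because $M$ has size $l$. Hence $M$ is $E$ or $E'$.

(b) Take $N_1=E''$ and $N_2=E+E'$. Then $a(E)=-a(E')$, so $F_E=F_{E'}$. Also $a(E)\neq0$. Otherwise $E$ would lie in the span of $N_1$ and $N_2$, and comparing sizes would make the three distinct 0/1 vectors $E,E',E''$ collinear.

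Choose a word $u\in E\setminus E''$. A bag $\alpha E''+\beta(E+E')$ that omits $u$ must have $\beta=0$, and so equals $E''$. Thus $E''$ strictly beats every other bag that omits $u$.

Now change only the entries of $u$, to

$$x_u=1-\delta+a_u+\eta,\qquad y_u=1-\delta-a_u-\eta.$$

At $\delta=\eta=0$, the derivative of $F_E-F_{E'}$ with respect to $\eta$ is $-2a(E)(1+E'_u)$, which is nonzero. For small $\delta>0$, the implicit function theorem therefore gives a small $\eta$ that keeps $F_E=F_{E'}$. Bags containing $u$ now score at most $(l-\delta)^2$. The other bags are unchanged, and $F_{E''}=l^2$. ∎

### 4.2 How Signs Change

A comparison that separates $E$ from $E'$ where they tie for first place must keep changing sign along the rest of their tie surface.

**Lemma 3.** *Let $E\ne E'$ be sets, and let $D$ be analytic on $\Omega$ and not identically zero. Suppose $D\ge0$ on $R_E$ and $D\le0$ on $R_{E'}$. Then $D$ takes a negative value on $R_{E''}$ for every third set $E''$.*

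*Proof.* The function $t=F_E-F_{E'}$ vanishes at $\mathbf 1$. Its gradient there is nonzero, since its derivative in $x_w$ is $l$ for $w\in E\setminus E'$. So some neighborhood of $\mathbf 1$ has analytic coordinates $(t,\zeta)$, with $t$ in an interval and $\zeta$ in a ball.

Let $r$ be least such that $\partial_t^rD(0,\zeta)$ is not identically zero in $\zeta$. Such an $r$ exists because $D$ is analytic and nonzero. This derivative is analytic in $\zeta$, so it is nonzero for a dense set of $\zeta$. For each of these, $D(t,\zeta)$ is asymptotic to a nonzero multiple of $t^r$ as $t\to0$.

Take the points of Lemma 2 inside this neighborhood. Near point (a), the side $t\ge0$ lies in $R_E$ and the side $t\le0$ lies in $R_{E'}$. Hence $r$ is odd. It follows that $D$ takes negative values arbitrarily close to every point with $t=0$. Point (b) is such a point, and it is interior to $R_{E''}$. ∎

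### 4.3 Counting Comparisons

By Lemma 2(a), every $R_E$ has nonempty interior. Fix a selection for each set as in Lemma 1. Call a step **ambiguous** if it is live for two sets that assign it different analytic functions. The output is ambiguous, and it is live for every set.

Given $E$, let $g$ be the earliest ambiguous step that is live for $E$. There is a set $E'$ for which $g$ is live and $g^{E'}\ne g^E$.

The step $g$ cannot be smooth. If it were, its inputs would be live for both $E$ and $E'$. Being earlier, they would be unambiguous, and this would force $g^E=g^{E'}$.

So $g$ is a comparison. Let $h$ be the input that $E$ selects. It is earlier than $g$ and live for $E$, so it is unambiguous. Charge $E$ to the pair $(g,h)$.

Suppose another set $E''$ is charged to the same pair. Then

$$g^{E''}=h^{E''}=h^E=g^E,$$

so in particular $E''\neq E'$. Put $D=g^E-g^{E'}$. By Lemma 1, $D\ge0$ on both $R_E$ and $R_{E''}$, while $D\le0$ on $R_{E'}$. This contradicts Lemma 3.

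The $\binom vl$ sets are therefore charged to distinct pairs. Each comparison supplies only two pairs, which proves Theorem 1. ∎

## 5. Restricted Alignments

A common response to decoding complexity is to rule out most alignments. Suppose French word $j$ may align only to a nonempty set $A_j$ of English positions. The score becomes

$$F_e=\prod_{i=1}^{l+1}b(e_i|e_{i-1})\ \prod_{j=1}^m\ \sum_{i\in A_j}s(f_j|e_i).$$

Form a graph $H$ on the positions $1,\dots,l$. Join two positions if they are consecutive, or if they lie together in some $A_j$. Let $\tau$ be one more than the treewidth of $H$.

Each factor of $F_e$ involves a clique of $H$. Standard variable elimination (Bertelè and Brioschi, 1972) therefore finds the best score in $O(l(l+m)v^\tau)$ operations. That method treats each channel factor as an arbitrary table, when it is really just a sum of one-word terms. Can a program exploit this?

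We answer for **monotone programs**. In these, table entries enter only as initial steps that copy a single entry, and no other smooth step depends directly on $z$. The class still contains every arrangement of $+$, $\times$, $\max$, and positive powers. Like the usual recursions, the program must be correct for all positive table entries, normalized or not.

**Theorem 2.** *Let $v\ge2l$. Every monotone program that returns the best restricted score for all positive tables has at least $\frac12\lfloor v/l\rfloor^{\tau}$ comparisons.*

For a fixed alignment pattern, the complexity of monotone programs is thus $\Theta(v^\tau)$. For example, if the $A_j$ are windows of $w\ge2$ consecutive positions, the exponent is exactly $w$.

Choose disjoint word classes $V_1,\dots,V_l$, each of size $N=\lfloor v/l\rfloor$. We fix selections only for the strings in $V_1\times\dots\times V_l$. Lemma 1 applies to each, since it is the unique optimum when all bigrams but its own are tiny.

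If $g$ is live for $e$, then $g^e$ depends only on entries that occur in $F_e$. Indeed, it is strictly increasing in every entry that feeds it, and this dependence passes to the output. We say that an entry of $F_e$ **mentions** position $i$ if it involves the word $e_i$.

For a step $g$ that is live for $e$, define:

- $K(g)$, the positions on which all strings for which $g$ is live agree;
- $U(g)$, the positions mentioned by the entries on which $g^e$ depends.

The set $K(g)$ does not depend on $e$. We call the positions in $U(g)\setminus K(g)$ **open** at $g$.

### 5.1 Open Positions

**Lemma 4.** *If position $i$ is open at $g$, then every neighbor of $i$ in $H$ belongs to $U(g)$.*

*Proof.* There is a string $e'$ for which $g$ is live and $e'_i\ne e_i$. There is also an entry $\xi$ that mentions $i$ and on which $g^e$ depends.

Let $\Delta$ be the set of positions where $e$ and $e'$ differ. For $I\subseteq\Delta$, let $e^I$ follow $e'$ on $I$ and $e$ elsewhere. For each component $C$ of $H[\Delta]$, put $\rho_C=F_{e^C}/F_e$. Each factor of the score meets at most one component. So when $I$ is a union of components,

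$$F_{e^I}=F_e\prod_{C\subseteq I}\rho_C.$$

We first construct tables on which exactly these unions are optimal. For each $j$, choose small numbers $d_{jp}$, indexed by $p\in A_j\cap\Delta$, whose total is zero but with no nonempty proper subset summing to zero. Set $s(f_j|e'_p)=1+d_{jp}$ for these pairs, and set all other channel entries to 1. For $p\in\Delta$, set

$$b(e'_p|e'_{p-1})=\exp\Big(-\sum_{j:\,p\in A_j}d_{jp}/|A_j|\Big).$$

Give the remaining bigrams of $e$ and $e'$ weight 1. Make all other bigrams so small that no string using one is optimal.

The strings that remain are the $e^I$ for which $I$ separates no two consecutive positions of $\Delta$. Their scores are

$$F_{e^I}=\prod_j|A_j|\,(1+u_j)\exp(-u_j),\qquad u_j=\sum_{p\in I\cap A_j}d_{jp}/|A_j|.$$

The function $(1+u)\exp(-u)$ has its unique maximum at $u=0$. So $e^I$ is optimal exactly when $I$ also splits none of the sets $A_j\cap\Delta$, that is, when $I$ is a union of components.

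At all nearby tables where every $\rho_C=1$, both $e$ and $e'$ are therefore optimal. By Lemma 1,

$$g^e=g^{e'}\quad\text{at all such tables.}\tag{1}$$

Let $C$ be the component containing $i$, and let $i'$ be a neighbor of $i$. Choose a factor that involves both positions. Let $\xi'$ be the entry of $F_e$ in this factor that mentions $i'$.

If the factor belongs to French word $j$, we make one adjustment. Raise $s(f_j|e'_i)$ slightly, and lower $b(e'_i|e'_{i-1})$ to restore $\rho_C=1$. Factor $j$ is now larger for $e'$ than for $e$.

At the resulting tables, $\rho_C$ has a negative derivative in both $\xi$ and $\xi'$. This is immediate for an entry that occurs in $F_e$ but not in $F_{e'}$. The only other case is $\xi'=s(f_j|e_{i'})$ with $i'\notin\Delta$. There $\xi'$ is a summand of both the numerator and the denominator of a ratio exceeding 1, so the derivative is again negative. The ratios for other components involve neither entry.

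Suppose $g^e$ does not depend on $\xi'$. Then $\xi'\ne\xi$. Raise $\xi$ slightly, and lower $\xi'$ so that $\rho_C$ stays equal to 1. The value of $g^e$ strictly increases. The value of $g^{e'}$ does not increase, since it is independent of $\xi$ and nondecreasing in $\xi'$. This contradicts (1). Hence $g^e$ depends on $\xi'$, and $i'\in U(g)$. ∎

Applying the lemma along paths gives the form we need:

> (∗) If a connected set of positions meets $U(g)$ and avoids $K(g)$, then all its positions are open at $g$.

### 5.2 Finding a Bottleneck

We use a theorem of Seymour and Thomas (1993). A graph of treewidth $\tau-1$ has a family $\mathcal B$ of nonempty connected vertex sets, called a bramble, with two properties:

- any two members intersect or are joined by an edge;
- any vertex set that meets all members has at least $\tau$ vertices.

Fix a string $e$. Let $g$ be the earliest step, live for $e$, at which some $B\in\mathcal B$ is entirely open. Such a step exists because every position is open at the output.

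The step $g$ is not a constant, since a constant mentions no position. It is not a table entry either. An entry is live only for strings whose scores contain it, so it determines the positions it mentions.

Nor is $g$ any other smooth step. If it were, $B$ would meet $U(h)$ for some input $h$. That input is live whenever $g$ is, so $K(h)\subseteq K(g)$, and $B$ avoids $K(h)$. By (∗), $B$ would already be open at $h$.

Thus $g$ is a comparison. Let $h$ be the input that $e$ selects, so that $U(h)=U(g)$. By Lemma 4, this set contains $B$ and all its neighbors. It therefore meets every member of $\mathcal B$. A member that avoided $K(h)$ would be entirely open at $h$ by (∗), contrary to the choice of $g$. So $K(h)$ meets every member, and $|K(h)|\ge\tau$.

It follows that $h$ is live for at most $N^{l-\tau}$ strings. Each of the $N^l$ strings yields such an $h$, so at least $N^\tau$ distinct steps are inputs to comparisons. This proves Theorem 2. ∎

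## 6. Unrestricted Algorithms

For algorithms that may branch, we have a weaker, conditional statement. It combines the usual encoding of Clique as a subset-sum problem (Downey and Fellows, 1995; Abboud et al., 2014) with the product trick used to prove hardness of Nash welfare (Nguyen et al., 2014).

**Theorem 3.** *M1-DECIDE is W[1]-hard with parameter $m$, even with a uniform source and a length table that forces $l=m$.*

*Proof.* We reduce from Multicolored Clique, which is W[1]-hard (Fellows et al., 2009). It asks whether a graph on vertices $1,\dots,n$, colored with $k\ge2$ colors, has a clique using every color.

Create an English word for each vertex, and for each edge between differently colored vertices. A word's type is its color or pair of colors, so there are $l=k+\binom k2$ types. Give each word an integer vector, with a coordinate for each type and for each ordered pair of distinct colors:

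- In the type coordinates, it has $l-1$ at its own type and $-1$ elsewhere.
- A vertex $u$ of color $i$ has $u$ in every coordinate $(i,i')$.
- An edge joining $u$ and $u'$, of colors $i$ and $i'$, has $-u$ at $(i,i')$ and $-u'$ at $(i',i)$.

All other coordinates are zero. A bag of $l$ words sums to zero exactly when it has one word of each type and these words form a clique.

Read each vector as an integer $a_w$ in base $2l(n+l)+1$, so that a sum of $l$ such integers vanishes only if the vector sum does. Let $A$ exceed every $|a_w|$, and put $m=l$. Set

$$s(f_1|w)=\frac{1+a_w/A}{2m},\qquad s(f_2|w)=\frac{1-a_w/A}{2m},\qquad s(f_j|w)=\frac1{2m}\quad(j\ge3).$$

Assign the remaining mass to a French word outside the sentence. For a known constant $c>0$, a bag $M$ then has probability $c\,\big(l^2-a(M)^2/A^2\big)$ in any order. This exceeds $c\,\big(l^2-1/(2A^2)\big)$ exactly when $a(M)=0$. ∎

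So unless FPT = W[1], no exact decoder runs in time $\phi(m)$ times a fixed polynomial in the table size, for any computable $\phi$.

## 7. Discussion

Knight (1999) traces decoding complexity to word ordering and to the choice of a small covering set of words. Neither difficulty appears in Theorem 1, where all orders are equally likely and every English word can produce every French word. What remains is the sum over alignments, which ties all the word choices together. Knight also suggests that costly decoding points to costly monolingual training. For a fixed sentence length, the two come apart: an EM iteration is quadratic in $v$, while our programs need order $v^{2m}$ steps to decode.

Later work on translation complexity has concentrated on richer models. Udupa and Maji (2006) prove counting hardness for Model 3, and Fleming et al. (2015) study approximation and restricted alignments in it. The general difficulty of maximizing a sum is familiar from marginal MAP inference, where Park and Darwiche (2004) prove NP-hardness on polytrees and discuss the cost of constrained elimination orders. Trauger and Tewari (2025) prove an exhaustive-search bound for decoders with black-box access to a language model. Our programs see all the tables.

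The closest unconditional bounds concern circuits with two operations, either $(+,\times)$ or $(\max,+)$ (Jerrum and Snir, 1982; Jukna, 2023). Korhonen (2021) and Komarath et al. (2022) prove treewidth bounds for such circuits, and Theorem 2 follows their example. Our use of selections adapts the parse-tree method of that literature. Its bounds do not transfer to our problem, because both two-operation relatives of decoding are easy.

Two other precedents deserve mention. The idea of granting free analytic computation and counting only comparisons is due to Rabin (1972). His bounds are limited by the number of inputs, whereas Theorem 1 obtains $\frac12\binom vl$ from $2v$ inputs. Monotone real circuits (Pudlák, 1997) allow arbitrary monotone binary operations, including minimum, but not free computation on the inputs, so they are incomparable with our programs. We know of no earlier tight bound for a decoding problem in a model that mixes sums, products, and maxima.

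Theorems 1 and 2 have definite limits. They concern exact scores: the single smooth step $(\sum_eF_e^t)^{1/t}$ approaches the best score as $t$ grows, with no comparisons at all. They also leave out pruning and other forms of branching, which can help. Sorting half-length strings, for instance, solves the instances of Theorem 3 in roughly $v^{\lceil l/2\rceil}$ time. We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see Kundu et al., 2026). The best exponent of $v$ for an unrestricted exact decoder remains open.
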